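\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tA}{\tilde A}
\newcommand{\tB}{\tilde B}
\newcommand{\tF}{\tilde F}
\newcommand{\tG}{\tilde G}
\newcommand{\tQ}{\tilde Q}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
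\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\title{Statistically consistent inverse optimal control for indefinite linear-quadratic systems with unknown dynamics\\ and unobserved inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse optimal control estimates the objective function of an agent from its demonstrations. For discrete-time finite-horizon indefinite linear-quadratic problems with $n$ states, Zhang and Ringh proved that a convex estimator is consistent if the longest horizon has at least $n+1$ time points and the dynamics and noise covariances are known. We show that one more time point removes the need to know the system matrix, the drift and the covariances. As in their work, the system is controllable with an invertible system matrix, the terminal cost equals the running state cost, the initial state has a nondegenerate covariance, and only the state is observed, in white noise. From $n+2$ consecutive samples per trial, taken at a known distance from the final time, we estimate the system matrix, the drift and both covariances in closed form. No genericity condition is needed. If the input matrix and the control weight are known, the state cost is recovered as well. If they are not, we describe all state costs compatible with the data. A nonzero state cost is then determined up to scale in every single-input problem and in almost every multi-input problem. The horizon $n+2$ cannot be shortened, whatever the number of inputs. Our estimators converge almost surely in the number $M$ of trials and, under finite fourth moments, are asymptotically normal at the rate $M^{-1/2}$. The same holds for the convex estimator, with known or estimated system matrix, drift and covariances. This proves a conjecture of Zhang and Ringh.
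\end{abstract}

\section{Introduction}

The behaviour of an optimal controller is set by its objective function, and it is often easier to demonstrate a good behaviour than to write down an objective that produces it. Inverse optimal control (IOC) therefore starts from the demonstrations of an agent and asks which objective they minimize. The question goes back to Kalman \cite{kalman}, and it reappears in machine learning as inverse reinforcement learning \cite{ng}.

For finite-horizon linear-quadratic problems with a known plant, identifiability of the cost has been studied by Zhang, Umenberger and Hu \cite{zuh} in discrete time and by Jean and Maslovskaya \cite{jm} in continuous time. We start from the work of Zhang and Ringh \cite{zr}, which allows an indefinite state cost, a linear cost term, a drift, a random planning horizon, and both process and observation noise. Their main result \cite[Thm.~5.5]{zr} concerns a semidefinite program built from $M$ noisy state trajectories. Its solution converges in probability to the true state cost $(Q,q)$, provided that the longest horizon has $\nu\ge n+1$ time points, where $n$ is the state dimension. To set up the program one must know the system matrices $A$ and $B$, the drift $d$, the control weight $R$, and the noise covariances $\Sigma_w$ and $\Sigma_v$. On the basis of simulations, they conjecture that the error is asymptotically normal at the rate $M^{-1/2}$ \cite[Sec.~6.2]{zr}.

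An observer who can only watch the agent rarely has such a model, and cannot obtain it by regression because the inputs are not recorded. Several works reduce the required knowledge. Karg et al.\ \cite{karg} fit noise covariances together with the cost by bi-level optimization. Qu, He and Duan \cite{qu} replace the model by a persistently exciting input--output record. Yu and Ni \cite{yuni} estimate dynamics and cost consistently in continuous time, from measured states and inputs, when the feedback gain varies richly enough. They also report identifiability conditions and consistency results of Cheng et al.\ for discrete-time tracking with unknown dynamics; we know that work only through their account. The closest work on state observations alone is that of Geadah et al.\ \cite{geadah}. They observe that the dynamics are not identifiable over an infinite horizon, whereas over a finite horizon a terminal cost equal to the running cost links $A$ to $Q$. For $B=R=I$ they use this link to find $A$ by numerical root-finding, without proving uniqueness or consistency. We take their observation as a starting point and determine what it yields in general.

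We keep the structural hypotheses of \cite{zr}: $A$ is invertible, $(A,B)$ is controllable, the terminal cost equals the running state cost, and the initial state has a nondegenerate covariance. Under these hypotheses we make three contributions.
\begin{enumerate}
\item We show that $(A,d)$ is an explicit rational function of any $n+1$ consecutive closed-loop matrices whose distance from the final time is known. The formula involves neither $B$ nor the cost, and it holds at every admissible parameter. If $B$ and $R$ are known, $(Q,q)$ follows. If they are not, the state costs that some well-posed model makes compatible with the data form an explicit convex cone. For $(Q,q)\neq0$, this cone is a ray in every single-input problem and in almost every multi-input problem.
\item We prove that the resulting horizon $\nu\ge n+2$ is the shortest possible, for every $n$ and every number of inputs. With one input and unknown drift, a shorter horizon fails in every problem.
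\item We turn these results into estimators that use $n+2$ noisy state samples per trial and do not need the noise covariances. They converge almost surely, are asymptotically normal under finite fourth moments, and satisfy exponential deviation bounds for sub-Gaussian data. For known $B$ and $R$ we prove the same for the program of \cite{zr}, with known or estimated $(A,d,\Sigma_w,\Sigma_v)$, and thereby settle the conjecture.
\end{enumerate}

Section~\ref{sec:problem} states the problem and the assumptions. Section~\ref{sec:forward} derives identities for the closed-loop matrices, and Section~\ref{sec:ident} applies them to identifiability. The estimators and the main result, Theorem~\ref{thm:main}, are in Section~\ref{sec:alg}. Section~\ref{sec:examples} contains two examples and Section~\ref{sec:conclusion} concludes. Two longer proofs are placed in the Appendix.

\medskip
\noindent\textit{Notation:} $\mS^n$ is the space of real symmetric $n\times n$ matrices, $\succeq$ is the Loewner order, and $^\dagger$ marks the pseudo-inverse. We write $k:l$ for $k,k+1,\dots,l$, $e_i$ for the standard basis vectors, and $\delta_{ij}$ for the Kronecker symbol. Random elements are set in bold and estimates carry a hat. An $(n+1)\times(n+1)$ matrix is called \emph{affine} if it is invertible and its last row is $e_{n+1}^\top$. A rational formula is \emph{regular} at a point if every matrix and scalar that it inverts is invertible there.

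\section{Problem formulation}\label{sec:problem}

A trial has a random horizon $\bm N\in\{2,\dots,\nu\}$ and a random initial state $\bar{\bm x}\in\mR^n$. As in \cite{zr}, the trials are aligned at their final time $\nu$, so a trial starts at time $\bm\sigma=\nu-\bm N+1$. Given $(\bar{\bm x},\bm N)$, the agent chooses state feedback controls $\bm u_t\in\mR^m$ to solve
\begin{equation}\label{eq:forward}
\begin{aligned}
\min\quad&\mE\Big[\sum_{t=\bm\sigma}^{\nu}\big(\tfrac12\bm x_t^\top Q\bm x_t+q^\top\bm x_t\big)+\sum_{t=\bm\sigma}^{\nu-1}\tfrac12\bm u_t^\top R\bm u_t\Big]\\
\text{s.t.}\quad&\bm x_{t+1}=A\bm x_t+B\bm u_t+d+\bm w_t,\qquad \bm x_{\bm\sigma}=\bar{\bm x}.
\end{aligned}
\end{equation}
The matrix $Q\in\mS^n$ may be indefinite. The observer sees $\bm N$ and
\[
\bm y_t=\bm x_t+\bm v_t,\qquad t=\bm\sigma:\nu,
\]
in $M$ independent and identically distributed trials. The controls are never observed.

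We collect the state cost in $\theta=[\,Q\ \ q\,]$, let $\Theta$ be the space of such matrices with $Q\in\mS^n$, and put $G=BR^{-1}B^\top$. Following \cite[Rem.~3.3]{zr}, we extend the state to $\bm z_t=[\bm x_t^\top\ 1]^\top$ and set
\[
\tA=\begin{bmatrix}A&d\\0&1\end{bmatrix},\quad
\tB=\begin{bmatrix}B\\0\end{bmatrix},\quad
\tQ=\begin{bmatrix}Q&q\\q^\top&0\end{bmatrix},\quad
\tG=\begin{bmatrix}G&0\\0&0\end{bmatrix}.
\]
The Riccati recursion starts from $P_\nu=\tQ$ and reads, for $t=1:\nu-1$,
\begin{equation}\label{eq:riccati}
\begin{aligned}
\fR_t&=R+\tB^\top P_{t+1}\tB, &K_t&=\fR_t^{-1}\tB^\top P_{t+1}\tA,\\
\tF_t&=\tA-\tB K_t, &P_t&=\tQ+\tA^\top P_{t+1}\tF_t .
\end{aligned}
\end{equation}
The matrices $P_t$ are symmetric. We call the $\tF_t$ the \emph{closed-loop matrices} and write $F_t$ for their upper left $n\times n$ blocks.

\begin{assumption}[System]\label{ass:system}
The matrix $A$ is invertible and the pair $(A,B)$ is controllable.
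\end{assumption}

\begin{assumption}[Well-posedness]\label{ass:wellposed}
We have $R\succ0$ and $\fR_t\succ0$ for $t=1:\nu-1$, and the agent applies the feedback $\bm u_t=-K_t\bm z_t$.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
The processes $\{\bm w_t\}$ and $\{\bm v_t\}$ are white, with mean zero and covariances $\Sigma_w\succeq0$ and $\Sigma_v\succeq0$. The two processes and the pair $(\bar{\bm x},\bm N)$ are mutually independent.
\end{assumption}

\begin{assumption}[Horizon and initial value]\label{ass:initial}
The number $\nu$ is known, $\mP(\bm N=\nu)>0$, $\mE\|\bar{\bm x}\|^2<\infty$, and $\cov(\bar{\bm x}\mid\bm N=\nu)\succ0$.
\end{assumption}

All four assumptions hold in the setting of \cite[Thm.~5.5]{zr}, where $R=I$. There, solvability of \eqref{eq:forward} is equivalent to $\fR_t\succ0$ and the optimal control is the stated feedback \cite[Prop.~3.4, Cor.~3.5]{zr}, while the covariance condition is \cite[Lem.~4.2]{zr}. We need no bound on the parameters.

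\begin{problem}[IOC with unknown dynamics]
Estimate $(A,d,\Sigma_w,\Sigma_v)$ and $(Q,q)$ from the observed trials, when $B$ and $R$ are known and also when they are not.
\end{problem}

\section{Forward problem analysis}\label{sec:forward}

This section finds the structure that optimality imposes on the closed-loop matrices. Controllability is not used here.

\subsection{The closed loop in reverse time}

The definition of $K_t$ gives $RK_t=\tB^\top P_{t+1}\tF_t$. Hence
\begin{subequations}\label{eq:chain}
\begin{align}
\tA&=(I+\tG P_{t+1})\tF_t,\label{eq:chainA}\\
P_t&=\tQ+\tA^\top P_{t+1}\tF_t.\label{eq:chainP}
\end{align}
\end{subequations}
These are the relations of \cite[Prop.~3]{geadah} in extended coordinates. By \eqref{eq:chainA}, every $\tF_t$ is affine. We shall meet other solutions of \eqref{eq:chain}, so we give them a name.

\begin{definition}
A \emph{chain of length $\tau$} consists of affine matrices $\tA,\tF_1,\dots,\tF_{\tau-1}$ and symmetric matrices $\tG=\diag(G,0)$ and $P_1,\dots,P_\tau$ that satisfy \eqref{eq:chain} for $t=1:\tau-1$, with $\tQ:=P_\tau$. We write $A$ for the upper left $n\times n$ block of $\tA$, write $\theta=[\,Q\ \ q\,]$ for the first $n$ rows of $\tQ$, and put
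\[
C_j=G(A^\top)^j\theta,\qquad j\ge0 .
\]
\end{definition}

Given affine matrices $\tF_{\tau-1},\tF_{\tau-2},\dots$, define
\begin{equation}\label{eq:W}
\Phi_0=I,\qquad \Phi_{k+1}=\tF_{\tau-k-1}^{-1}\Phi_k,\qquad W_k=\Phi_{k+1}-\sum_{j=0}^{k-1}W_j\Phi_{k-j}.
\end{equation}
The lists $W_0,\dots,W_k$ and $\tF_{\tau-1},\dots,\tF_{\tau-k-1}$ determine each other. The matrix $W_0$ is affine, and by induction the other $W_j$ have a zero last row. Let $U_j$ be the upper left $n\times n$ block of $W_j$.

\begin{lemma}[Reverse-time coefficients]\label{lem:W}
In a chain of length $\tau$,
\begin{equation}\label{eq:WC}
\tA W_j=\delta_{j0}I+\begin{bmatrix}C_j\\0\end{bmatrix},\qquad j=0:\tau-2 .
\end{equation}
\end{lemma}

\begin{proof}
Multiply \eqref{eq:chainP} at $t=\tau-k$ from the right by $\Phi_k$. This gives $P_{\tau-k}\Phi_k=\tQ\Phi_k+\tA^\top P_{\tau-k+1}\Phi_{k-1}$. Since $P_\tau=\tQ$, induction yields
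\begin{equation}\label{eq:PPhi}
P_{\tau-k}\Phi_k=\sum_{j=0}^k(\tA^\top)^j\tQ\,\Phi_{k-j},\qquad k=0:\tau-1 .
\end{equation}
Multiplying \eqref{eq:chainA} at $t=\tau-k-1$ by $\Phi_{k+1}$, we then get
\[
\tA\Phi_{k+1}=\Phi_k+\sum_{j=0}^k\tG(\tA^\top)^j\tQ\,\Phi_{k-j},\qquad k=0:\tau-2 .
\]
As $\tA^\top$ is block lower triangular, $\tG(\tA^\top)^j\tQ$ is $C_j$ with a zero row appended. Finally, the equations $\Phi_{k+1}=\sum_{j\le k}W_j\Phi_{k-j}$ have only one solution $W_0,W_1,\dots$, because $\Phi_0=I$.
\end{proof}

The plant appears alone only in the term $j=0$ of \eqref{eq:WC}, where it is added to $C_0$. To separate the two we shall extrapolate $C_0$ from $C_1,\dots,C_n$, which requires the characteristic polynomial of $A$. The next lemma reads this polynomial from the closed loop. It is here that the symmetry of $G$ and $Q$ is essential.

\begin{lemma}[Characteristic polynomial]\label{lem:det}
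In a chain of length $\tau\ge n+2$, as power series in $s$,
\begin{equation}\label{eq:det}
\det(I-sA)\equiv\frac{\det(U_0-sI)}{\det(U_0+U_1s+\dots+U_ns^n)}\pmod{s^{n+1}} .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:W}, $U_0,\dots,U_n$ are the first Taylor coefficients of
\[
U(s)=A^{-1}\big(I+G(I-sA^\top)^{-1}Q\big).
\]
We use $\det(I+XY)=\det(I+YX)$ and then transpose:
\begin{align*}
\det A\,\det U(s)&=\det\big(I+(I-sA^\top)^{-1}QG\big)=\frac{\det(I-sA^\top+QG)}{\det(I-sA)}\\
&=\frac{\det(I+GQ-sA)}{\det(I-sA)}=\det A\;\frac{\det(U_0-sI)}{\det(I-sA)} .
\end{align*}
Since $U(0)=U_0=F_{\tau-1}^{-1}$ is invertible, we may divide by $\det U(s)$. Truncating $U(s)$ after the term $s^n$ does not change the quotient modulo $s^{n+1}$.
\end{proof}

\subsection{Shifting the final time}

For problem \eqref{eq:forward}, put $P_{\nu+1}=0$ and $\tF_\nu=\tA$. Then \eqref{eq:chain} also holds for $t=\nu$, so the plant can be regarded as one more closed-loop matrix. Conversely, every closed-loop matrix can be regarded as a plant. This is a form of the classical identity for the difference of two Riccati solutions; cf.\ \cite{desouza}.

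\begin{lemma}[Shift]\label{lem:shift}
For $\tau=2:\nu$, the matrices
\[
\tA'=\tF_\tau,\qquad \tG'=(I+\tG P_{\tau+1})^{-1}\tG,\qquad P_t'=P_t-P_{\tau+1}\quad(t=1:\tau)
\]
form a chain of length $\tau$ together with $\tF_1,\dots,\tF_{\tau-1}$.
\end{lemma}

\begin{proof}
The matrix $I+\tG P_{\tau+1}=\tA\tF_\tau^{-1}$ is invertible. Moreover, $\tG'=\tG(I+P_{\tau+1}\tG)^{-1}$, so $\tG'$ is symmetric, and its last column is zero. For $t<\tau$,
\[
(I+\tG'P'_{t+1})\tF_t=(I+\tG P_{\tau+1})^{-1}(I+\tG P_{t+1})\tF_t=(I+\tG P_{\tau+1})^{-1}\tA=\tF_\tau ,
\]
which is \eqref{eq:chainA}. Subtract the transpose of \eqref{eq:chainP} at time $\tau$ from \eqref{eq:chainP} at time $t$, and use \eqref{eq:chainA} twice:
\begin{align*}
P_t'-P_\tau'&=\tA^\top P_{t+1}\tF_t-\tF_\tau^\top P_{\tau+1}\tA\\
&=\tF_\tau^\top\big[(I+P_{\tau+1}\tG)P_{t+1}-P_{\tau+1}(I+\tG P_{t+1})\big]\tF_t=\tF_\tau^\top P_{t+1}'\tF_t .
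\end{align*}
This is \eqref{eq:chainP}.
\end{proof}

\section{Identifiability analysis and persistent excitation}\label{sec:ident}

We first recover the plant from the closed-loop matrices, and then the cost. After showing that the horizon cannot be shortened, we recover the closed-loop matrices from the distribution of the data.

Given $n+1$ affine matrices $\tF_{\tau-1},\dots,\tF_{\tau-n-1}$, compute $W_0,\dots,W_n$ by \eqref{eq:W}. Let $a_0,\dots,a_n$ be the coefficients of $1,s,\dots,s^n$ in the Taylor series of the right-hand side of \eqref{eq:det}, and define
\begin{equation}\label{eq:T}
\cT(\tF_{\tau-1},\dots,\tF_{\tau-n-1})=a_n\Big(\sum_{j=0}^na_{n-j}W_j\Big)^{-1}.
\end{equation}
The map $\cT$ is rational and depends only on $n$. Its value is affine whenever $a_n\ne0$ and the inverse exists.

\begin{theorem}[Identifiability of the plant]\label{thm:plant}
Let $A$ be invertible, let Assumption~\ref{ass:wellposed} hold, and let $n+2\le\tau\le\nu$. Then $\cT$ is regular at $(\tF_{\tau-1},\dots,\tF_{\tau-n-1})$, and its value there is $\tF_\tau$. In particular,
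\[
\begin{bmatrix}A&d\\0&1\end{bmatrix}=\cT(\tF_{\nu-1},\dots,\tF_{\nu-n-1}),
\]
and $(A,d)$ is obtained from $\tF_{\tau-1},\dots,\tF_{\tau-n-1}$ by $\nu-\tau+1$ applications of $\cT$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:shift}, it suffices to show that $\cT$ returns the matrix $\tA$ of any chain of length $\tau\ge n+2$. Lemma~\ref{lem:det} gives $\det(I-sA)=\sum_{i=0}^n a_is^i$, so $a_n=(-1)^n\det A\ne0$. By the Cayley--Hamilton theorem, $\sum_{j=0}^na_{n-j}(A^\top)^j=0$, and hence $\sum_{j=0}^na_{n-j}C_j=0$. Lemma~\ref{lem:W} now gives $\tA\sum_{j=0}^na_{n-j}W_j=a_nI$.
\end{proof}

\begin{remark}\label{rem:position}
The chain in Lemma~\ref{lem:shift} belongs to a problem of the form \eqref{eq:forward} with final time $\tau$, plant $\tF_\tau$, input matrix $B$ and control weight $R'=R+\tB^\top P_{\tau+1}\tB\succ0$. Indeed, $\tG'=\tB R'^{-1}\tB^\top$ and $R'+\tB^\top P'_{t+1}\tB=\fR_t$. An observer who knows neither $R$ nor $\nu-\tau$ therefore cannot tell $\tA$ from $\tF_\tau$ using data up to time $\tau$. This is why the distance from the final time must be known.
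\end{remark}

Once $\tA$ is known, \eqref{eq:WC} gives $C_0,\dots,C_{n-1}$ from the last $n$ closed-loop matrices. If $G$ is known too, the cost follows by controllability, as in \cite{zuh,zr}.

\begin{corollary}[Cost for known $B$ and $R$]\label{cor:cost}
In a chain of length at least $n+1$ with $G=BR^{-1}B^\top$, $R\succ0$ and $(A,B)$ controllable,
\begin{equation}\label{eq:theta}
\theta=\Big(\sum_{j=0}^{n-1}A^jG(A^\top)^j\Big)^{-1}\sum_{j=0}^{n-1}A^jC_j,
\end{equation}
where $C_j$ consists of the first $n$ rows of $\tA W_j-\delta_{j0}I$.
\end{corollary}

\begin{proof}
The matrix that is inverted is a controllability Gramian and is positive definite. The formula follows from Lemma~\ref{lem:W} and the definition of $C_j$.
\end{proof}

If $B$ and $R$ are unknown, then $(Q,q,R)$ can be multiplied by any positive number without changing the data. Further ambiguity is possible, as it is for a known plant and unknown $R$ \cite{jm}. Let $\cK$ be the set of state costs $\theta'\in\Theta$ of all problems that satisfy Assumption~\ref{ass:wellposed} and have the closed-loop matrices $\tF_1,\dots,\tF_{\nu-1}$. These competing problems may have any number of inputs and need not be controllable. Define
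\begin{gather*}
\cO(\theta')=[\,\theta'\ \ A^\top\theta'\ \cdots\ (A^\top)^{n-1}\theta'\,],\qquad \cC=[\,C_0\ \cdots\ C_{n-1}\,]=G\,\cO(\theta),\\
\Xi(\theta')=\cO(\theta')^\top\cC,\qquad \cL=\{\theta'\in\Theta\mid\Xi(\theta')=\Xi(\theta')^\top\}.
\end{gather*}
For $\nu\ge n+2$, the linear map $\Xi$ and the subspace $\cL$ can be computed from the closed-loop matrices alone.

\begin{proposition}[Cost for unknown $B$ and $R$]\label{prop:cone}
Let Assumptions~\ref{ass:system} and~\ref{ass:wellposed} hold, and let $\nu\ge n+2$. Then
\[
\cK=\{\theta'\in\cL\mid\Xi(\theta')\succeq0,\ \rank\Xi(\theta')=\rank\cC\},
\]
and this is a convex cone that is open in $\cL$. If $\theta\neq0$, then $\cK=\{\alpha\theta\mid\alpha>0\}$ if and only if $\dim\cL=1$. The latter holds whenever $m=1$ and $\theta\ne0$. For each $m$ and $R$, it holds for Lebesgue-almost every $(A,B,\theta)$.
\end{proposition}

\begin{proof}
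See Appendix~\ref{app}.
\end{proof}

If $\theta$ is known up to scale and $Q$ is invertible, then $C_0=G\theta$ also gives $G$, with the reciprocal scale. Next we show that the extra time point, compared with \cite{zr}, is necessary.

\begin{proposition}[Shortest horizon]\label{prop:sharp}
Let $2\le\nu\le n+1$. All problems in this statement satisfy Assumptions~\ref{ass:system} and~\ref{ass:wellposed}.
\begin{enumerate}
\item For every problem with $m=1$, there is another one with the same $(A,B,R,Q)$ and the same closed-loop matrices, but with a different $q$.
\item For every $m=1:n$, there are two problems with the same $B$ of rank $m$, with $R=I$ and $d=q=0$, and with the same closed-loop matrices, but with different $A$ and different $Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:W} with $\tau=\nu$, it suffices to match $W_0,\dots,W_{\nu-2}$, where $\nu-2\le n-1$.

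1) Choose $p\neq0$ orthogonal to the $n-1$ vectors $AB,\dots,A^{n-1}B$, and replace $(q,d)$ by $(q+p,\,d+Gp)$. This does not affect the $\fR_t$. By \eqref{eq:WC}, the first $n$ rows of $W_0$ are $A^{-1}[\,I+GQ\ \ \ Gq-d\,]$, and those of $W_j$ are $A^{-1}C_j$ for $j\ge1$. None of them changes for $j\le n-1$.

2) Let $Z$ be the cyclic shift, $Ze_i=e_{i+1}$ and $Ze_n=e_1$. For $\rho\in\{\frac13,\frac23\}$ and $\varepsilon>0$, take
\[
D=\diag(\rho,1,\dots,1),\quad A=\varepsilon DZ,\quad B=[\,e_1\ \cdots\ e_m\,],\quad Q=(\rho-1)e_1e_1^\top .
\]
Then $A$ is invertible and $(A,e_1)$ is controllable. At $\varepsilon=0$, every $\fR_t$ equals $I+B^\top QB\succ0$, so both problems are well-posed for small $\varepsilon$. Since $I+GQ=D$, we have $U_0=\varepsilon^{-1}Z^\top$. For $j=1:n-1$ we have $(A^\top)^je_1=\varepsilon^j\rho\,e_{n+1-j}$, and therefore
\[
U_j=A^{-1}G(A^\top)^jQ=\varepsilon^{j-1}\rho(\rho-1)\,Z^\top Ge_{n+1-j}e_1^\top .
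\]
Both values of $\rho$ give $\rho(\rho-1)=-\frac29$. As $d=q=0$, we have $W_j=\diag(U_j,\delta_{j0})$, and the claim follows.
\end{proof}

It remains to find the closed-loop matrices from noisy states. For $n+2\le\tau\le\nu$, we call $\tau-n-1:\tau$ a \emph{window}. Let $\cE=\{\bm\sigma\le\tau-n-1\}$ be the event that a trial covers the window; it contains $\{\bm N=\nu\}$. For $t$ and $r$ in the window, put
\[
\mu_t=\mE[\bm y_t\mid\cE],\qquad \Lambda_{t,r}=\cov(\bm y_t,\bm y_r\mid\cE).
\]
The following is the instrumental variable argument for errors-in-variables models \cite{soderstrom}.

\begin{lemma}[Persistent excitation]\label{lem:moments}
Under Assumptions~\ref{ass:system}--\ref{ass:initial}, for $t=\tau-n-1:\tau-1$,
\begin{equation}\label{eq:iv}
\begin{aligned}
\Sigma_v&=\Lambda_{\tau-1,\tau-1}-\Lambda_{\tau-1,\tau-2}\Lambda_{\tau,\tau-2}^{-1}\Lambda_{\tau,\tau-1},
&F_t&=\Lambda_{t+1,t}(\Lambda_{t,t}-\Sigma_v)^{-1},\\
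\Sigma_w&=\Lambda_{\tau,\tau}-\Sigma_v-F_{\tau-1}\Lambda_{\tau-1,\tau},
&\tF_t&=\begin{bmatrix}F_t&\mu_{t+1}-F_t\mu_t\\0&1\end{bmatrix},
\end{aligned}
\end{equation}
and these formulas are regular.
\end{lemma}

\begin{proof}
Given $\bm N=\nu$, we have $\cov(\bm x_{t+1})=F_t\cov(\bm x_t)F_t^\top+\Sigma_w$, and all these matrices are positive definite by induction. The law of total covariance gives
\[
\Pi_t:=\cov(\bm x_t\mid\cE)\succeq\mP(\bm N=\nu\mid\cE)\cov(\bm x_t\mid\bm N=\nu)\succ0 .
\]
Given $\cE$, the state $\bm x_t$ is uncorrelated with $\bm w_r$ for $r\ge t$ and with every $\bm v_r$. Within the window we therefore have
\[
\Lambda_{t,t}=\Pi_t+\Sigma_v,\quad \Lambda_{t+1,t}=F_t\Pi_t,\quad \Lambda_{t+1,t-1}=F_tF_{t-1}\Pi_{t-1},\quad \Pi_{t+1}=F_t\Pi_tF_t^\top+\Sigma_w,
\]
and $\tF_t$ maps $[\mu_t^\top\ 1]^\top$ to $[\mu_{t+1}^\top\ 1]^\top$. The window has at least three points and all $F_t$ are invertible. Substitution gives \eqref{eq:iv}.
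\end{proof}

\section{The IOC algorithm}\label{sec:alg}

\subsection{Construction and empirical approximation}

Our first estimator evaluates the formulas of Section~\ref{sec:ident} at empirical moments. Fix a window.
\begin{enumerate}
\item[] \emph{Step 1.} Compute sample means and covariances over the trials that cover the window, and insert them in \eqref{eq:iv}. Take symmetric parts to obtain $\hat\Sigma_v$ and $\hat\Sigma_w$.
\item[] \emph{Step 2.} Apply $\cT$ repeatedly to estimate $\tF_\tau,\dots,\tF_\nu$. The last of these gives $(\hat A,\hat d)$. Compute $\hat C_0,\dots,\hat C_{n-1}$ from \eqref{eq:W} and \eqref{eq:WC} with $\nu$ in place of $\tau$.
\item[] \emph{Step 3.} If $B$ and $R$ are known, evaluate \eqref{eq:theta} and symmetrize the block $Q$.
\item[] \emph{Step $3'$.} If they are unknown, form $\hat\Xi$ from $\hat A$ and the $\hat C_j$. Solve the linear least-squares problem
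\begin{equation}\label{eq:ls}
\min_{\theta'\in\Theta}\ \|\hat\Xi(\theta')-\hat\Xi(\theta')^\top\|_F^2+\big(\tr\hat\Xi(\theta')-1\big)^2,
\end{equation}
and scale the solution to unit Frobenius norm.
\end{enumerate}

The second estimator is that of \cite{zr}, which uses whole trajectories and known $B$ and $R$. Write $\tilde{\bm y}_t=[\bm y_t^\top\ 1]^\top$, $\tilde\Sigma_v=\diag(\Sigma_v,0)$ and $\tilde\Sigma_w=\diag(\Sigma_w,0)$, and define
\begin{equation}\label{eq:SE}
\begin{aligned}
S&=\sum_{t=1}^\nu\mE\big[\one_{\{\bm\sigma\le t\}}(\tilde{\bm y}_t\tilde{\bm y}_t^\top-\tilde\Sigma_v)\big],\\
E_t&=\mE\big[\one_{\{\bm\sigma=t\}}(\tilde{\bm y}_t\tilde{\bm y}_t^\top-\tilde\Sigma_v)\big]+\mP(\bm\sigma<t)\,\tilde\Sigma_w,\qquad t=1:\nu .
\end{aligned}
\end{equation}
Let $\cQ$ be the space of matrices in $\mS^{n+1}$ whose last diagonal entry is zero. The program is
\begin{equation}\label{eq:sdp}
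\begin{aligned}
\min_{\tQ'\in\cQ,\ P_t'\in\mS^{n+1}}\quad&\tr(\tQ'S)-\sum_{t=1}^\nu\tr(P_t'E_t)\\
\text{s.t.}\quad&P_\nu'=\tQ',\\
&H_t':=\begin{bmatrix}\tB^\top\\ \tA^\top\end{bmatrix}P'_{t+1}\begin{bmatrix}\tB&\tA\end{bmatrix}+\begin{bmatrix}R&0\\0&\tQ'-P_t'\end{bmatrix}\succeq0,\quad t=1:\nu-1 .
\end{aligned}
\end{equation}
The blocks of $P'_t$ are the quadratic and linear value function coefficients of \cite[Sec.~5.1]{zr}, together with a constant. Their variable $\xi_t$ is the last diagonal entry of $H_t'$, and their objective is half of the one above.\footnote{As printed in \cite{zr}, the program also requires the quadratic coefficients to be positive semidefinite. By the terminal constraint this would exclude indefinite $Q$, so we require only symmetry. It also has norm bounds. If these hold strictly at the true parameter, they hold at the solution in Lemma~\ref{lem:sdp} for nearby data, so our results are valid with or without them.}

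To obtain an estimator, replace the expectations and probabilities in \eqref{eq:SE} by averages over the trials. For $(A,d,\Sigma_w,\Sigma_v)$, use either the true values, as in \cite{zr}, or the output of Steps 1 and 2. Any of the estimators is set to zero if a step is undefined or a minimizer is not unique.

\subsection{Statistical consistency analysis}

The first estimator is a smooth function of moments by construction. We show that the second one is too.

\begin{lemma}[Solution map of the program]\label{lem:sdp}
Let Assumptions~\ref{ass:system}--\ref{ass:initial} hold, and let $\nu\ge n+1$. For all data $\omega=(A,d,S,E_1,\dots,E_\nu)$, with $S$ and $E_t$ symmetric, in a neighbourhood of the true value $\omega_0$, the program \eqref{eq:sdp} has a unique solution. This solution satisfies the Riccati recursion and depends analytically on $\omega$. At $\omega_0$ it is $(\tQ,P_1,\dots,P_\nu)$.
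\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{theorem}[Statistical consistency]\label{thm:main}
Let Assumptions~\ref{ass:system}--\ref{ass:initial} hold. Let $\hat\vartheta_M$ be any of the following estimators, and let $\vartheta$ be the quantity that it estimates.
\begin{enumerate}
\item For $\nu\ge n+2$: the estimator of $(A,d,\Sigma_w,\Sigma_v)$ from Steps 1 and 2, with any window.
\item For $\nu\ge n+2$ and known $B$ and $R$: the estimator of $(Q,q)$ from Step 3.
\item For $\nu\ge n+2$, $\theta\ne0$ and $\dim\cL=1$: the estimator of $\theta/\|\theta\|_F$ from Step $3'$.
\item For known $B$ and $R$: the estimator of $(Q,q)$ from \eqref{eq:sdp}, either with $\nu\ge n+1$ and the true $(A,d,\Sigma_w,\Sigma_v)$, or with $\nu\ge n+2$ and the estimate from 1).
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item[(a)] As $M\to\infty$, $\hat\vartheta_M\to\vartheta$ almost surely.
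\item[(b)] If $\bar{\bm x}$, $\bm w_t$ and $\bm v_t$ have finite fourth moments, then $\sqrt M(\hat\vartheta_M-\vartheta)$ converges in distribution to a centred, possibly degenerate, normal law.
\item[(c)] If $\bar{\bm x}$, $\bm w_t$ and $\bm v_t$ are sub-Gaussian, there are $c_1,c_2,\varepsilon_0>0$, depending on the problem but not on $M$, such that
\[
\mP(\|\hat\vartheta_M-\vartheta\|>\varepsilon)\le c_1e^{-c_2M\varepsilon^2}\qquad\text{for all }M\ge1\text{ and }0<\varepsilon\le\varepsilon_0 .
\]
\end{enumerate}
Conversely, let $\nu\le n+1$ and let $(A,d)$ be unknown. Then, for each $m=1:n$, no estimator of $(Q,q)$ is consistent for all problems that satisfy the assumptions, even if $B$, $R$, $\Sigma_w$ and $\Sigma_v$ are known.
\end{theorem}

\begin{proof}
Let $\bm\zeta$ list the entries of $\one_{\{\bm N=k\}}\tilde{\bm y}_t\tilde{\bm y}_r^\top$ for $k=2:\nu$ and $t,r=\nu-k+1:\nu$, and let $\bar{\bm\zeta}_M$ be its average over the trials. Each estimator has the form $g(\bar{\bm\zeta}_M)$. We claim that $g$ is analytic near $\mE\bm\zeta$ and that $g(\mE\bm\zeta)=\vartheta$.

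The conditional moments in Step 1 are rational functions of $\mE\bm\zeta$, and they are regular because $\mP(\cE)>0$. In cases 1) and 2), the claim thus follows from Lemma~\ref{lem:moments}, Theorem~\ref{thm:plant} and Corollary~\ref{cor:cost}.

In case 3), $\cC\ne0$ by \eqref{eq:theta}, so $\tr\Xi(\theta)=\tr(\cO(\theta)^\top G\,\cO(\theta))>0$. Since $\cL$ is spanned by $\theta$, the linear map
\[
\theta'\mapsto\big(\Xi(\theta')-\Xi(\theta')^\top,\ \tr\Xi(\theta')\big)
\]
is injective. The solution of \eqref{eq:ls} is therefore a regular rational function of $(\hat A,\hat\cC)$ near the true value. At the true value the residual vanishes at $\theta/\tr\Xi(\theta)$. This is nonzero, so the normalization is analytic too.

In case 4), the data of the program are an analytic function of $\bar{\bm\zeta}_M$ near $\mE\bm\zeta$, with value $\omega_0$ there. Lemma~\ref{lem:sdp} then gives the claim.

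The vector $\bm\zeta$ is integrable, so (a) follows from the strong law of large numbers. Under the hypothesis of (b), $\bm\zeta$ has a finite covariance. The central limit theorem and the delta method \cite[Thm.~3.1]{vaart} give a centred normal limit with covariance $Dg\,\cov(\bm\zeta)\,Dg^\top$, where $Dg$ is the derivative at $\mE\bm\zeta$. Under the hypothesis of (c), the entries of $\bm\zeta$ are sub-exponential. The map $g$ is $L$-Lipschitz on a ball around $\mE\bm\zeta$, so for small $\varepsilon$ the event in (c) implies $\|\bar{\bm\zeta}_M-\mE\bm\zeta\|>\varepsilon/L$. Bernstein's inequality \cite[Sec.~2.8]{vershynin}, applied to each entry, gives (c).

For the converse, take the two problems in Proposition~\ref{prop:sharp}, part 2), with the same laws of the noise and of $(\bar{\bm x},\bm N)$. Their observations have the same distribution, but their matrices $Q$ differ.
\end{proof}

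Case 4) with the true model contains \cite[Thm.~5.5]{zr}, and part (b) is the conjecture of \cite[Sec.~6.2]{zr}. Lemma~\ref{lem:sdp} also shows that, almost surely, the convex relaxation is exact for all large $M$.

\begin{remark}[The rate is optimal]
Let the $\bm v_t$ be independent and Gaussian with $\Sigma_v\succ0$, and replace $q$ by $q+p$. The $F_t$ do not change, and given $(\bar{\bm x},\bm N,\{\bm w_t\})$ each state moves by $O(\|p\|)$, uniformly. The Kullback--Leibler divergence between the laws of $M$ trials is therefore $O(M\|p\|^2)$. By Pinsker's inequality, these laws are at total variation distance at most $\frac12$ when $\|p\|=cM^{-1/2}$ with $c$ small. Hence no estimator improves on the rate $M^{-1/2}$ uniformly near $q$, even if all other parameters are known.
\end{remark}

\subsection{On implementation and computational complexity}

The closed-form estimator needs no initial guess and no decision about a rank. Step 1 takes one pass over the data and $O(Mn^3+n^4)$ operations. In Step 2, the series of a determinant can be obtained from $\frac{d}{ds}\log\det U=\tr(U^{-1}\frac{dU}{ds})$. One application of $\cT$ then takes $O(n^2)$ matrix products, or $O(n^5)$ operations. The last window, $\tau=\nu$, needs only one application. Plugging in an estimated model does not change the size of \eqref{eq:sdp}.

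\section{Examples}\label{sec:examples}

Both examples are exact calculations.

\subsection{Two agents that differ only in the extra step}

Let $n=2$, $\nu=4$, $B=R=I$, $d=q=0$, and
\[
A=\begin{bmatrix}0&\rho\\1&0\end{bmatrix},\qquad Q=\begin{bmatrix}\rho-1&0\\0&0\end{bmatrix},\qquad\rho\in\{\tfrac13,\tfrac23\}.
\]
We have $\fR_3=\diag(\rho,1)$, $\fR_2=\diag(\rho,\frac79)$ and $\fR_1=\diag(\rho-\frac27,\frac79)$, so both problems are well-posed. The closed-loop matrices are
\[
F_3=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad F_2=\begin{bmatrix}0&1\\9/7&0\end{bmatrix},\qquad F_1=\begin{bmatrix}0&\rho/(\rho-\frac27)\\9/7&0\end{bmatrix}.
\]
The last two steps do not depend on $\rho$. Thus the two-step equation of \cite[Sec.~IV]{geadah} can have several admissible solutions once indefinite costs are allowed. With $F_1$ included, \eqref{eq:W} gives $U_0=F_3$, $U_1=-\frac29e_1e_1^\top$ and $U_2=(\rho-1)e_2e_1^\top$. The right-hand side of \eqref{eq:det} is
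\[
\frac{1-s^2}{1+(\rho-1)s^2}=1-\rho s^2+O(s^4),
\]
and \eqref{eq:T} returns $(U_0-U_2/\rho)^{-1}=A$.

\subsection{A pursuit-evasion game}

In the game of \cite[Sec.~6.2]{zr}, $n=2$, $A=R=I$, $B=0.1I$, $Q=-0.1I$ and $q=0$, and the drift is the pursuer's move. By Theorem~\ref{thm:main}, an outside observer can estimate $A$, the pursuer's move and both noise covariances from four consecutive samples per round. With $B$ and $R$ known, the evader's cost is recovered too. Without them, every block of $\Xi(\theta')$ equals $-10^{-3}\theta'^\top[\,I\ \ 0\,]$, and Proposition~\ref{prop:cone} gives $\cK=\{[\,Q'\ \ 0\,]\mid Q'\prec0\}$. The data then show that the agent is evading, but not how it weighs the two directions.

\section{Conclusion}\label{sec:conclusion}

In the setting of \cite{zr}, the system matrix, the drift and the noise covariances need not be known once the longest horizon has $n+2$ time points, and no shorter horizon suffices. They can be estimated from noisy states at the parametric rate. So can the state cost, exactly if $B$ and $R$ are known and otherwise up to scale when $\dim\cL=1$. The analysis relies on an invertible system matrix, on observation of the whole state, and on a terminal cost equal to the running state cost. We have not shown that the estimators are efficient, and we have not quantified how the constants in Theorem~\ref{thm:main} grow with $n$.

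\appendix
\section{Deferred proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:cone}]
Let $\theta'\in\cK$, and mark the data of a competing problem by primes. Since $\det(I+\tG'P'_{t+1})=\det\fR'_t/\det R'>0$, relation \eqref{eq:chainA} shows that $A'$ is invertible. Theorem~\ref{thm:plant} and Lemma~\ref{lem:W} give $\tA'=\tA$ and $G'\cO(\theta')=\cC$. Hence $\Xi(\theta')=\cO(\theta')^\top G'\cO(\theta')$ is positive semidefinite and has the same kernel as $\cC$.

Conversely, let $\Xi'=\Xi(\theta')$ be symmetric and positive semidefinite, with $\rank\Xi'=\rank\cC$. Then $\ker\Xi'=\ker\cC$. As in \cite{khatri}, put $G'=\cC\,\Xi'^\dagger\cC^\top\succeq0$, so that
\[
G'\cO(\theta')=\cC\,\Xi'^\dagger\Xi'=\cC .
\]
By the Cayley--Hamilton theorem, $G'(A^\top)^j\theta'=C_j$ for all $j\ge0$. Consider the problem with plant $\tA$, state cost $\theta'$, $B'=G'^{1/2}$ and $R'=I$. Define $P'_\nu=\tQ'$ and $P'_t=\tQ'+\tA^\top P'_{t+1}\tF_t$. Formula \eqref{eq:PPhi} uses only this recursion, so it gives $\tG'P'_t=\tG P_t$ for all $t$.

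We show by backward induction that the $P'_t$ are the Riccati iterates of the new problem. Suppose that $P'_{t+1}$ is. The symmetric matrix $\tB'^\top P'_{t+1}\tB'$ has the same nonzero eigenvalues as $\tG'P'_{t+1}=\tG P_{t+1}$, and hence as $R^{-1/2}\fR_tR^{-1/2}-I$. They all exceed $-1$, so $\fR'_t\succ0$. The new closed-loop matrix is $(I+\tG'P'_{t+1})^{-1}\tA=\tF_t$, and the next iterate is $P'_t$. Thus $\theta'\in\cK$.

For $\theta'\in\cL$, the matrix $\Xi(\theta')$ is symmetric and vanishes on $\ker\cC$. Membership of $\cK$ therefore means that $\Xi(\theta')$ is positive definite on $(\ker\cC)^\perp$. This defines a convex cone that is open in $\cL$ and contains $\theta$. If $\theta\ne0$, then $\cC\neq0$ by \eqref{eq:theta}, so $\alpha\theta\in\cK$ exactly when $\alpha>0$. By openness, $\cK$ is this ray if and only if $\dim\cL=1$.

Suppose now that $G=bb^\top$ with $(A,b)$ controllable, and that $\theta\ne0$. The linear map $h(\theta')=\cO(\theta')^\top b$ lists the vectors $\theta'^\top A^jb$ for $j=0:n-1$, so it is injective. The matrix $\Xi(\theta')=h(\theta')h(\theta)^\top$ is symmetric only if $h(\theta')$ is a multiple of $h(\theta)$. Hence $\dim\cL=1$, which covers $m=1$.

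Finally, fix $m$ and $R$. The space $\cL$ is the kernel of a matrix whose entries are polynomials in $(A,B,\theta)$, and it contains $\theta$. The previous paragraph is purely algebraic and applies to $B=[\,b\ \ 0\ \cdots\ 0\,]R^{1/2}$. Hence some minor of order $\dim\Theta-1$ is a nonzero polynomial. Outside its zero set and the set $\theta=0$, we have $\dim\cL=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sdp}]
We construct a stationary point and certify it with state second moments as dual variables, as is usual for linear-quadratic semidefinite programs \cite{bv}. The curvature comes from the Hessian of the optimal value, which plays a similar role in inverse reinforcement learning \cite{sk}.

\emph{An identity.} Fix $\omega$ and arbitrary gains $K_t$. Put $\tF_t=\tA-\tB K_t$, $L_t=[\,-K_t^\top\ \ I\,]^\top$ and
\[
X_1=E_1,\quad X_{t+1}=\tF_tX_t\tF_t^\top+E_{t+1},\quad X=\sum_{t=1}^\nu X_t,\quad c=\sum_{t=1}^{\nu-1}\tr(RK_tX_tK_t^\top).
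\]
For any symmetric $P'_1,\dots,P'_\nu$ with $P'_\nu=\tQ'$, we have
\[
L_t^\top H'_tL_t=\tF_t^\top P'_{t+1}\tF_t+K_t^\top RK_t+\tQ'-P'_t .
\]
Multiply by $X_t$, take traces and sum. The terms $\tr(P_t'X_t)$ telescope, and we obtain
\begin{equation}\label{eq:identity}
\tr(\tQ'X)-\sum_{t=1}^\nu\tr(P'_tE_t)+c=\sum_{t=1}^{\nu-1}\tr(L_t^\top H'_tL_tX_t).
\end{equation}
If the $P'_t$ are Riccati iterates with gains $K'_t$, then
\begin{equation}\label{eq:square}
H'_t=\begin{bmatrix}I&K'_t\end{bmatrix}^\top\fR'_t\begin{bmatrix}I&K'_t\end{bmatrix},\qquad L_t^\top H_t'L_t=(K'_t-K_t)^\top\fR'_t(K'_t-K_t).
\end{equation}

\emph{A stationary point.} For $(Y,\omega)$ near $(\tQ,\omega_0)$ with $Y\in\cQ$, run \eqref{eq:riccati} with the cost $Y$. This defines $P_t(Y)$, $\fR_t(Y)$ and $K_t(Y)$, and from these gains $X_t(Y)$, $X(Y)$ and $c(Y)$. All of them are analytic in $(Y,\omega)$. Let $V(Y)=\sum_{t=1}^\nu\tr(P_t(Y)E_t)$. By \eqref{eq:identity} and \eqref{eq:square}, with $\Delta_t=K_t(Y')-K_t(Y)$,
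\begin{equation}\label{eq:taylor}
V(Y')=\tr\big(Y'X(Y)\big)+c(Y)-\sum_{t=1}^{\nu-1}\tr\big(\Delta_t^\top\fR_t(Y')\Delta_tX_t(Y)\big).
\end{equation}
The last sum is $O(\|Y'-Y\|^2)$. Hence $\nabla V(Y)=\pi X(Y)$, where $\pi$ is the orthogonal projection onto $\cQ$.

At $(\tQ,\omega_0)$, Assumption~\ref{ass:noise} shows that the matrices $\mE[\one_{\{\bm\sigma\le t\}}\bm z_t\bm z_t^\top]$ satisfy the recursion that defines $X_t$. They therefore equal $X_t$, and $X=S$. We have $X_1\succ0$ by Assumption~\ref{ass:initial}. Since $E_t\succeq0$ and $\tF_t$ is invertible, $X_t\succ0$ for all $t$. By \eqref{eq:taylor}, the second derivative of $V$ in a direction $\dot Y\in\cQ$ is
\[
-2\sum_{t=1}^{\nu-1}\tr(\dot K_t^\top\fR_t\dot K_tX_t),
\]
where $\dot K_t$ is the derivative of $K_t$ in that direction. If this vanishes, then all $\dot K_t$ vanish, and so do the derivatives of the $\tF_t$. For fixed $\tA$ and $G$, Corollary~\ref{cor:cost} expresses $Y$ as a smooth function of the $\tF_t$, so $\dot Y=0$. The Hessian of $V$ is thus negative definite.

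The analytic implicit function theorem now gives an analytic map $\omega\mapsto Y(\omega)$ with $Y(\omega_0)=\tQ$ and $\pi X(Y(\omega))=\pi S$. We shrink the neighbourhood of $\omega_0$ so that $A$ stays invertible, $(A,B)$ stays controllable, and $\fR_t\succ0$ and $X_t\succ0$ at $Y(\omega)$.

\emph{Optimality and uniqueness.} Use the gains $K_t(Y(\omega))$ in \eqref{eq:identity}. For $\tQ'\in\cQ$ we have $\tr(\tQ'S)=\tr(\tQ'X)$, so the objective of \eqref{eq:sdp} equals
\[
\sum_{t=1}^{\nu-1}\tr(L_t^\top H'_tL_tX_t)-c .
\]
On the feasible set this is at least $-c$. By \eqref{eq:square}, the point $(Y(\omega),P_t(Y(\omega)))$ is feasible and attains $-c$.

Let $(\tQ',P'_t)$ be any optimal point. Since $H'_t\succeq0$ and $X_t\succ0$, we must have $H'_tL_t=0$ for all $t$. The two block rows of this equation are
\[
RK_t=\tB^\top P'_{t+1}\tF_t,\qquad P'_t=\tQ'+\tA^\top P'_{t+1}\tF_t .
\]
Thus the $P'_t$ form a chain of length $\nu$ with the same $\tA$, $\tG$ and $\tF_t$ as the $P_t(Y(\omega))$. By Corollary~\ref{cor:cost}, $\tQ'$ and $Y(\omega)$ have the same first $n$ rows. Both lie in $\cQ$, so they are equal. The second equation above then gives $P'_t=P_t(Y(\omega))$ for all $t$.
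\end{proof}

\end{document}
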